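\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\title{A Positivstellensatz for Stable Solvability of Square Polynomial Systems and its Applications in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
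This paper gives a hierarchy of semidefinite programs certifying that $n$ polynomial equations in $n$ unknowns have an exact solution, subject to inequalities, for every value of an uncertain parameter. All variables range over boxes. The hierarchy is complete up to a margin: if feasibility is stable under all continuous perturbations of size $\varepsilon$ of the normalized constraints, then a certificate exists in degree $O(\varepsilon^{-1}\log\varepsilon^{-1})$. No nominal solution is needed, and the solutions may be singular, non-unique and impossible to select continuously. The certificate is linear in its unknowns, and it combines Kronecker's integral with B\'ezout's bound. It follows that every compact convex set of stably feasible decisions lies in a convex restriction from the hierarchy. Robust problems with a polynomial objective are solved globally, up to the margin, by exactly feasible decisions. The size of the programs is exponential in the number of variables.
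\end{abstract}

\section{Introduction}
A decision is safe only if the equations of the system still have an admissible solution once the uncertainty is revealed. This requirement leads to the robust optimization problem
\begin{equation}\label{eqn:problem}
\begin{aligned}
\underset{u\in\B}{\text{minimize}}\quad & f_0(u)\\
\text{subject to}\quad & \forall w\in\W,\ \exists x\in\X,\quad f(x,u,w)=0,\quad h(x,u,w)\le0,
\end{aligned}
\end{equation}
where $\X\subset\R^n$, $\B\subset\R^m$ and $\W\subset\R^r$ are boxes, and $f$ and $h$ are polynomial maps into $\R^n$ and $\R^s$. The system is square: it has as many equations as implicit variables $x$. We write $\U$ for the set of explicit variables $u$ that are feasible in \eqref{eqn:problem}.

Lee, Turitsyn and Slotine \cite{LTS} construct convex subsets of $\U$, called convex restrictions, by applying Brouwer's fixed point theorem around a nominal solution. Their condition is sufficient but in general not necessary. Their algorithm is local, can stop at a singular Jacobian, and need not reach a robust optimum. This paper asks how much of $\U$ can be certified by convex programming at all.

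There are two obstacles. First, a small residual does not prove that a solution exists, so approximating $x$ by a polynomial in $w$ proves nothing by itself. Second, there may be no continuous function to approximate. The complex equation $z^2=w$ is solvable on a whole disk, but it has no continuous solution there. We will see that no self-mapping set can certify it either.

Some margin is natural, since $x^2=0$ loses its solution under an arbitrarily small error. With $|\cdot|$ denoting the Euclidean norm, define for $\varepsilon\ge0$
\begin{equation}\label{eqn:margin}
\begin{aligned}
\U_\varepsilon=\{u\in\B\mid\ &\forall w\in\W,\ \forall\text{ continuous }e:\X\to\R^n\text{ with }|e|\le\varepsilon,\\
&\exists x\in\X,\ f(x,u,w)=e(x),\ h(x,u,w)\le-\varepsilon\}.
\end{aligned}
\end{equation}
Thus $\U_0=\U$. We call the points of $\U_+=\bigcup_{\varepsilon>0}\U_\varepsilon$ \emph{stably feasible}. A test that remains valid under small continuous errors in $f$ and $h$ cannot accept any other point.

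Our main result is that convex programming certifies all of $\U_+$. For each degree $D$ we construct a cone $\Q_D$ of polynomials $q(u)$, described by linear matrix inequalities, such that $q(u)>0$ implies $u\in\U$. For data normalized as in Condition~\ref{cond:data}, the cone contains a single polynomial with
\[
\U_\varepsilon\subseteq\{u\in\B\mid q(u)>0\}\subseteq\U
\]
once $D$ is of order $\varepsilon^{-1}\log\varepsilon^{-1}$. The implied constant is polynomial in the number of variables and the degree of the data, and it involves no condition number.

The closest earlier results are of two kinds. Semidefinite hierarchies approximate universally quantified sets from inside, and existentially quantified sets from outside \cite{Lasserre,MHL}. An outer approximation cannot prove feasibility in \eqref{eqn:problem}. Stable feasibility can be verified by subdivision and combinatorial computation of the topological degree \cite{FRZ}, but that procedure is not a convex program. To our knowledge, no earlier convex hierarchy certifies all of $\U_+$. We claim no improvement in complexity over quantifier elimination \cite{BPR}.

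Section~\ref{sec:prelim} fixes the normalization and relates stable feasibility to the degree. Section~\ref{sec:nominal} derives the certificate for fixed $u$ and $w$. Section~\ref{sec:robust} adds uncertainty, proves completeness up to the margin, and treats non-polynomial constraints. Section~\ref{sec:apps} gives the applications, and Section~\ref{sec:end} concludes. The appendix contains the polynomial constructions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomial Representation}
Let $\nu=n+m+r$. The following condition is assumed throughout.

\begin{condition}\label{cond:data}
The data of \eqref{eqn:problem} satisfy the following.
\begin{enumerate}[(i)]
\item The components of $f$ and $h$ have total degree at most $d$, where $d\ge1$, and $n\ge2$ is even.
\item $\X\times\B\times\W=[-1,1]^\nu$, and $|f|\le1$ and $|h_j|\le1$ on this cube.
\item $\max_jh_j(x,u,w)\ge0$ at the points of the cube with $x\in\partial\X$.
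\end{enumerate}
\end{condition}

These are normalizations. Part (ii) is obtained by scaling, and (iii) by appending the inequalities $x_i^2-1\le0$. If $n$ is odd, append a variable $x_{n+1}$ and the equation $x_{n+1}=0$. This does not change $\U_+$, by the product rule for the degree and Lemma~\ref{lem:degree} below, which holds for every $n$. Ellipsoidal uncertainty is covered by substitution. Indeed, if $T_k$ is the Chebyshev polynomial of odd degree $k\ge2\sqrt r$, the polynomial map $w\mapsto T_k(|w|/\sqrt r)\,w/|w|$ takes $[-1,1]^r$ onto the unit ball.

Markov's inequality \cite{DL} states that a polynomial $p$ of degree $k$ satisfies $|p'|\le2k^2\max|p|/\ell$ on an interval of length $\ell$. Hence $f$ and each $h_j$ are Lipschitz on the cube, with respect to $\|\cdot\|_\infty$, with constant
\[
L=\nu d^2 .
\]
Absorbing a change of $u$ into the error $e$ gives, for $0\le\eta\le\varepsilon$ and $u'\in\B$,
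\begin{equation}\label{eqn:shift}
u\in\U_\varepsilon,\quad\|u'-u\|_\infty\le\eta/L\quad\Longrightarrow\quad u'\in\U_{\varepsilon-\eta}.
\end{equation}
In particular, $\U_+$ is open in $\B$, and each of its compact subsets has a neighborhood in $\B$ contained in some $\U_\varepsilon$.

The letter $C$ and the constants in $O(\cdot)$ are absolute from now on.

\subsection{Brouwer Degree}
We use the standard properties of the degree $\deg(f,\Omega,v)$, defined for a bounded open set $\Omega$ and $v\notin f(\partial\Omega)$ \cite{DM,Milnor}. It is invariant under homotopies that avoid $v$ on $\partial\Omega$, and it vanishes if $f=v$ has no solution in $\Omega$. For a regular value $v$, it is the sum of $\sgn\det J(x)$ over the solutions in $\Omega$, where $J=\nabla_xf$. We also use two classical theorems.
\begin{itemize}
\item \emph{Hopf} \cite{Milnor}. A continuous map $S^{n-1}\to S^{n-1}$ of degree zero extends to a continuous map from the closed ball to $S^{n-1}$.
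\item \emph{B\'ezout} \cite{BPR}. A system of $k$ polynomial equations of degree at most $d$ in $k$ unknowns has at most $d^k$ real solutions with nonsingular Jacobian.
\end{itemize}
For fixed $u$ and $w$, call $v$ \emph{generic} if it is a regular value of $f$ and $v\notin f(\partial\X)$. By Sard's theorem, almost every $v$ is generic.

The link between stable zeros and the degree is known \cite{FRZ,FK}. We prove the quantitative form that we need.

\begin{lemma}{(Degree and Stable Feasibility)}\label{lem:degree}
\begin{enumerate}[(a)]
\item Let $u\in\U_\rho$, $w\in\W$ and $0<\rho'<\rho$. There is an open set $\Omega$ with closure in $\{x\in\X\mid h\le-\rho\}$ such that $|f|\ge\rho'$ on $\partial\Omega$ and $\deg(f,\Omega,0)\ne0$.
\item Let $u\in\B$. Suppose that for each $w\in\W$ there is an open set $\Omega$ with closure in $\{x\in\X\mid h<0\}$ such that $f\ne0$ on $\partial\Omega$ and $\deg(f,\Omega,0)\ne0$. Then $u\in\U_+$.
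\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $A=\{x\in\X\mid h\le-\rho\}$ is a compact subset of $\inte\X$. Consider the connected components of $\{x\in\inte\X\mid|f|<\rho'\}$. If one of them lies in $A$ and has nonzero degree, it is the required set. Suppose that none does.

Choose $0<\eta<\rho'$ with $\rho'+3\eta\le\rho$, and a generic $v$ with $|v|<\eta$. The equation $f=v$ has finitely many solutions in $\X$, and each lies in a component. A finite subset of a connected open set lies in the interior of a smoothly embedded closed ball in that set. In each component that contains solutions, choose such a ball around all of them. If the component is not contained in $A$, let the interior of the ball also contain a point $p\notin A$.

Outside the interiors of the balls, put $\theta=(f-v)/|f-v|$. If a component lies in $A$, then $\theta$ has degree zero on the boundary of its ball, and Hopf's theorem extends $\theta$ over the ball. Otherwise, extend $\theta$ over the ball minus $p$ by retracting onto the boundary. This gives a continuous unit vector field $\theta$ on $A$. Define on $A$
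\[
g=\big(\eta+\max\{0,\ |f-v|-\rho'-\eta\}\big)\,\theta .
\]
Outside the balls, $g$ is a positive multiple of $f-v$, and $|g-(f-v)|\le\rho'$. Inside them, $|g|=\eta$ and $|f-v|\le\rho'+\eta$. So $e=f-g$ satisfies $|e|\le\rho'+3\eta\le\rho$ on $A$. By Tietze's theorem, $e$ extends to $\X$ with the same bound. Since $g$ has no zero, $f=e$ has no solution in $A$. This contradicts $u\in\U_\rho$.

(b) A set $\Omega$ that works for $w$ also works in a neighborhood of $w$, with uniform positive lower bounds for $|f|$ on $\partial\Omega$ and for $-h$ on $\overline\Omega$. Cover $\W$ by finitely many such neighborhoods, and take $\varepsilon>0$ below all these bounds. Homotopy invariance gives $\deg(f-e,\Omega,0)\ne0$ whenever $|e|\le\varepsilon$.
\end{proof}

\begin{remark}{(Stably Feasible Points)}\label{rem:stable}
Part (b) applies if, for each $w$, there is one solution with $h<0$ near which $f$ is injective in $x$, for instance a solution with nonsingular Jacobian. It also applies if the robust condition of \cite{LTS} holds with strict inequalities for a nonempty polytope in $\X$. In both cases the degree is $\pm1$.
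\end{remark}

The next example shows that a better self-mapping set, preconditioner or lifting cannot make the method of \cite{LTS} complete. It adapts the usual monodromy argument for the square root.

\begin{example}{(Limit of Self-mapping Sets)}\label{ex:sqrt}
Identify $x,w\in[-1,1]^2$ with complex numbers. Let $f=(x^2-\gamma w)/3$ with $0<\gamma\le1/2$, and let $h_i=x_i^2-1$. For every $w$, the degree on the disk $|x|<0.9$ is $2$, so the system is stably feasible.

Suppose that there were a nonempty compact convex set $\mathcal P\subset\R^k$ and continuous maps $G:\mathcal P\times\W\to\mathcal P$ and $\pi:\mathcal P\times\W\to\X$ such that every fixed point $p$ of $G(\cdot,w)$ yields a solution $x=\pi(p,w)$. Along $w=e^{it}$, $0\le t\le2\pi$, the fixed points split into two disjoint compact families according to the sign in $\pi(p,w)=\pm\sqrt\gamma\,e^{it/2}$. The fixed point index \cite{GD} of each family is independent of $t$. The families are exchanged at $t=2\pi$, so their indices are equal integers. However, their sum is the total index of a self-map of a compact convex set, which is $1$.
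\end{example}

\subsection{Sums of Squares}
Let $z=(x,u,w)$. We denote by $\Sigma_D$ the cone of polynomials
\[
\sum_{S\subseteq\{1,\dots,\nu\}}\sigma_S(z)\prod_{i\in S}(1-z_i^2),
\]
where each $\sigma_S$ is a sum of squares and each term has degree at most $D$ in each variable. Its members are nonnegative on the cube, membership is a semidefinite constraint, and $\Sigma_D\cdot\Sigma_{D'}\subseteq\Sigma_{D+D'}$.

By Schm\"udgen's theorem \cite{Schmudgen}, a polynomial that is positive on the cube lies in some $\Sigma_D$. By the theorem of Luk\'acs \cite{Szego}, a univariate polynomial of degree $k$ that is nonnegative on $[a,b]$ equals $\sigma+(t-a)(b-t)\sigma'$, where $\sigma,\sigma'$ are sums of squares and both terms have degree at most $k+1$.

\section{Convex Certificate of Solvability}\label{sec:nominal}
In this section $u$ and $w$ are fixed and omitted. Lemma~\ref{lem:degree} suggests searching for a set of nonzero degree, which is not a convex problem. We replace the set by a weight function $\varphi$ and consider, for generic $v$,
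\begin{equation}\label{eqn:S}
S_\varphi(v)=\sum_{x\in\X,\ f(x)=v}\varphi(x)\sgn\det J(x).
\end{equation}
This sum has at most $d^n$ terms, and it is linear in $\varphi$. Our task is to bound it from below without knowing the solutions.

\subsection{Kronecker's Integral}
Let $\omega_n$ be the area of $S^{n-1}$ and $\adj J$ the adjugate matrix. For generic $v$, define
\[
V_v=\frac{(\adj J)(f-v)}{\omega_n|f-v|^n}.
\]
The flux form of $V_v$ is the pull-back of the normalized area form of $S^{n-1}$ under $(f-v)/|f-v|$. Hence $V_v$ is divergence-free where $f\ne v$, and its flux out of a small sphere around a solution $x^*$ is $\sgn\det J(x^*)$. This is Kronecker's formula \cite{DM}. Near $x^*$, the field is bounded by a multiple of $|x-x^*|^{1-n}$. Removing small balls around the solutions and applying the divergence theorem gives, for every polynomial $\varphi$,
\begin{equation}\label{eqn:kronecker}
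S_\varphi(v)=\int_{\partial\X}\varphi\,V_v^T\mathbf n-\int_\X\nabla\varphi^TV_v\,dx,
\end{equation}
where $\mathbf n$ is the outer normal. The pairing of this field with the gradient of a test function was used by Brezis, Coron and Lieb \cite{BCL} to study defects of sphere-valued maps.

\subsection{Bounds from B\'ezout's Theorem}
The integrand in \eqref{eqn:kronecker} is singular. At $v=0$ it would be a polynomial if $\nabla\varphi$ were divisible by $|f|^n$, which is itself a polynomial because $n$ is even. The key observation is that approximate divisibility is enough, because the total mass of $V_v$ is bounded in terms of $n$ and $d$ alone.

For a polynomial map $a:\R^n\to\R^n$, define the linear functional
\begin{equation}\label{eqn:I}
I[a]=\frac1{\omega_n}\int_\X a^T(\adj J)f\,dx .
\end{equation}

\begin{lemma}{(Polynomial Estimate of the Weighted Count)}\label{lem:key}
Suppose that polynomials $\varphi,a$ and a number $\tau$ satisfy $|\varphi|\le\tau$ on $\partial\X$ and $\big|\partial_i\varphi+|f|^na_i\big|\le\tau$ on $\X$ for $i=1,\dots,n$. Then
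\[
\limsup_{v\to0,\ v\text{ generic}}\big|S_\varphi(v)-I[a]\big|\le4nd^{n-1}\tau .
\]
\end{lemma}
\begin{proof}
Consider a slice $\X\cap\{x_i=t\}$ with $|t|\le1$. On it, $\omega_n|V_{v,i}|$ is the absolute Jacobian of the map $(f-v)/|f-v|$ from the slice to $S^{n-1}$. By the area formula, the integral of $|V_{v,i}|$ over the slice is the average over $\theta\in S^{n-1}$ of the number of regular preimages of $\theta$.

A regular preimage is a nonsingular solution of the $n-1$ equations stating that the projection of $f-v$ onto $\theta^\perp$ vanishes. These equations have degree at most $d$ in $n-1$ unknowns. The integral over the slice is therefore at most $d^{n-1}$. It follows that
\begin{equation}\label{eqn:mass}
\sum_{i=1}^n\int_\X|V_{v,i}|\,dx\le2nd^{n-1},\qquad\int_{\partial\X}|V_v^T\mathbf n|\le2nd^{n-1}.
\end{equation}
Together with \eqref{eqn:kronecker}, this gives
\[
\Big|S_\varphi(v)-\int_\X|f|^na^TV_v\,dx\Big|\le4nd^{n-1}\tau .
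\]
It remains to show that the last integral tends to $I[a]$. Fix $\eta>0$. On $\{|f|\ge\eta\}$, the field $|f|^nV_v$ converges uniformly to $(\adj J)f/\omega_n$. By \eqref{eqn:mass}, the set $\{|f|<\eta\}$ contributes at most $2nd^{n-1}\eta^n\max|a|$ to the integral, for every $v$. It contributes at most a fixed multiple of $\eta$ to $I[a]$. Let $v\to0$ and then $\eta\to0$.
\end{proof}

\subsection{The Certificate and its Properties}
Let
\[
N=5nd^n .
\]

\begin{theorem}{(Certificate of Solvability)}\label{thm:nominal}
There is an $x\in\X$ with $f(x)=0$ and $h(x)\le0$ if there are polynomials $\varphi,a$ and a number $\tau$ such that
\begin{subequations}\label{eqn:cert}
\begin{align}
\big|\partial_i\varphi+|f|^na_i\big|&\le\tau\quad\text{on }\X,&&i=1,\dots,n,\\
|\varphi|&\le\tau\quad\text{on }\X\cap\{h_j\ge0\},&&j=1,\dots,s,\\
I[a]&>N\tau .
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
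By Condition~\ref{cond:data}(iii), $|\varphi|\le\tau$ on $\partial\X$, so Lemma~\ref{lem:key} applies. Suppose that no such $x$ exists. By compactness, for small $v$ every solution of $f=v$ in $\X$ has $\max_jh_j>0$. Then $|S_\varphi(v)|\le d^n\tau$, and hence $I[a]\le(d^n+4nd^{n-1})\tau\le N\tau$, a contradiction.
\end{proof}

The conditions \eqref{eqn:cert} are linear inequalities in $(\varphi,a,\tau)$. They involve no nominal point and no inverse Jacobian. If one certificate is valid for some parameters and another for other parameters, the two can be blended, although the corresponding solutions cannot. The next section exploits this.

\section{Semidefinite Restriction under Uncertainty}\label{sec:robust}

\subsection{Polynomial Constraints}
Now let $\varphi$ and $a$ depend on $(x,u,w)$. The derivatives $\partial_i$ and the integral \eqref{eqn:I} are taken in $x$, so $I[a]$ is a polynomial in $(u,w)$ whose coefficients are linear in those of $a$.

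Define $\Q_D$ as the set of polynomials $q(u)$ for which there are $\varphi$, $a$ and $\tau\ge0$ such that
\begin{subequations}\label{eqn:sdp}
\begin{align}
\tau\pm\big(\partial_i\varphi+|f|^na_i\big)&\in\Sigma_D,&&i=1,\dots,n,\label{eqn:sdp1}\\
\tau\pm\varphi&\in\Sigma_D+h_j\Sigma_D,&&j=1,\dots,s,\label{eqn:sdp2}\\
I[a]-N\tau-q&\in\Sigma_D,\label{eqn:sdp3}
\end{align}
\end{subequations}
where $q,\varphi,a$ have degree at most $D$ in each variable. This is a convex cone. For $D\ge nd$, it is described by linear matrix inequalities of total size $sD^{O(\nu)}$.

\begin{theorem}{(Robust Feasibility)}\label{thm:sound}
If $q\in\Q_D$, $u\in\B$ and $q(u)>0$, then $u\in\U$.
\end{theorem}
\begin{proof}
For each $w\in\W$, the polynomials $\varphi(\cdot,u,w)$ and $a(\cdot,u,w)$ satisfy \eqref{eqn:cert}. Apply Theorem~\ref{thm:nominal}.
\end{proof}

\subsection{Completeness up to a Margin}
We write $\one_A$ for the indicator function of a set $A$.

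\begin{theorem}{(Completeness and Degree Bound)}\label{thm:complete}
Assume Condition~\ref{cond:data}. Let $0<\varepsilon\le1$, $0<\alpha\le1/2$ and
\begin{equation}\label{eqn:degree}
D\ge C\,\frac{(\nu d)^4}{\varepsilon}\,\log\frac{\nu d}{\varepsilon\alpha}.
\end{equation}
Then there is a $q\in\Q_D$ with $1-q\in\Sigma_D$ and
\begin{equation}\label{eqn:sandwich}
\one_{\U_\varepsilon}-\alpha\ \le\ q\ \le\ \one_\U\qquad\text{on }\B .
\end{equation}
\end{theorem}
\begin{proof}
We carry a parameter $\delta\ge0$ with $\rho=\delta+\varepsilon\le1$ through the construction. It is zero here and will be positive in Section~\ref{sec:errors}. Put
\[
K=\lceil32L/\varepsilon\rceil,\qquad\mu=2/K,\qquad\tau=\alpha/(4N),
\]
so that $L\mu\le\varepsilon/16$. Apply Lemma~\ref{lem:needle} with this $\mu$ and with $\beta$ so small that the resulting degree $D_0$ satisfies
\begin{equation}\label{eqn:beta}
12\,\nu\beta D_0^2\le\mu\tau .
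\end{equation}
Since $D_0$ grows only logarithmically in $1/\beta$, this is possible with
\begin{equation}\label{eqn:D0}
D_0=O\Big(\frac1\mu\log\frac{\nu}{\mu\tau}\Big)=O\Big(\frac{n\nu d^2}{\varepsilon}\log\frac{\nu d}{\varepsilon\alpha}\Big).
\end{equation}

Divide $\X$, $\B$ and $\B\times\W$ into closed cubic cells of side $\mu$. Say that a cell is \emph{near} a point if their distance in $\|\cdot\|_\infty$ is at most $\mu$. Products of the polynomials in Lemma~\ref{lem:needle}(c) give a polynomial $P_c$ for each cell $c$. On each of the three boxes, these polynomials are nonnegative and sum to one. At any point, those whose cells are not near the point sum to at most $\nu\beta$.

\emph{Step 1: the weight function.}
Write $y=(u,w)$. Call a cell of $\B$ \emph{good} if it is near a point of $\U_\rho$, and call a cell of $\B\times\W$ good if its first factor is good. For each good cell $b$ of $\B\times\W$, choose a point $y_b\in\U_\rho\times\W$ that $b$ is near. Lemma~\ref{lem:degree}(a), applied at $y_b$ with $\rho'=\delta+3\varepsilon/4$, gives an open set $\Omega_b$ with degree $k_b\ne0$. Define
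\[
\varphi_b(x)=\frac1{k_b}\sum_{c\,:\ \text{center of }c\,\in\,\Omega_b}P_c(x),\qquad
\varphi=\sum_{b\text{ good}}P_b(y)\varphi_b(x),\qquad
R=\sum_{b\text{ good}}P_b(y).
\]
The polynomial $R$ depends only on $u$. Both $\varphi_b$ and $\varphi$ are bounded by $1$ in absolute value, so their partial derivatives are bounded by $D_0^2$.

\emph{Step 2: flatness.}
We claim that
\begin{equation}\label{eqn:flat}
|\partial_i\varphi|\le\frac\tau4\ \text{ where }|f|\le\delta+\frac\varepsilon2,\qquad
|\varphi|\le\frac\tau4\ \text{ where }h_j\ge-\delta-\frac\varepsilon2 .
\end{equation}
Fix $(x,y)$ and a good cell $b$ near $y$. Then $\|y-y_b\|_\infty\le3\mu$. Let $E=\{x'\in\X\mid\|x'-x\|_\infty\le3\mu\}$. For $x'\in E$, the values of $f$ and $h_j$ at $(x',y_b)$ differ from those at $(x,y)$ by at most $3L\mu<\varepsilon/4$.

In the first case of \eqref{eqn:flat}, $|f(\cdot,y_b)|<\rho'$ on the connected set $E$, so $E$ misses $\partial\Omega_b$. In the second case, $h_j(\cdot,y_b)>-\rho$ on $E$, so $E$ misses $\Omega_b$. In both cases $\one_{\Omega_b}$ is constant on $E$. If $\|x'-x\|_\infty\le\mu$, every cell near $x'$ has its center in $E$. Therefore
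\begin{equation}\label{eqn:local}
\big|\varphi_b(x')-k_b^{-1}\one_{\Omega_b}(x)\big|\le\nu\beta\qquad\text{for }x'\in\X,\ \|x'-x\|_\infty\le\mu .
\end{equation}
Markov's inequality on a coordinate segment of length $\mu$ containing $x$ gives $|\partial_i\varphi_b(x)|\le2\nu\beta D_0^2/\mu$. The cells $b$ that are not near $y$ have total weight at most $\nu\beta$. So $|\partial_i\varphi|\le3\nu\beta D_0^2/\mu$ in the first case, and $|\varphi|\le2\nu\beta$ in the second. Now \eqref{eqn:flat} follows from \eqref{eqn:beta}.

\emph{Step 3: approximate division.}
The polynomial $\chi$ of Lemma~\ref{lem:needle}(a) is even and $\chi(0)=1$. Thus $1-\chi(t)=t^2\kappa(t^2)$ for a polynomial $\kappa$. Put $a=-\kappa(|f|^2)^{n/2}\,\nabla_x\varphi$. Then
\[
\partial_i\varphi+|f|^na_i=\partial_i\varphi\cdot\Big[1-\big(1-\chi(|f|)\big)^{n/2}\Big].
\]
The bracket lies in $[0,1]$, and it is at most $n\beta/2$ where $|f|\ge\mu$. Where $|f|<\mu$, we can use \eqref{eqn:flat}. Hence, by \eqref{eqn:beta},
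\begin{equation}\label{eqn:residual}
\big|\partial_i\varphi+|f|^na_i\big|\le\tau/4\qquad\text{on }[-1,1]^\nu .
\end{equation}

\emph{Step 4: the value of the integral.}
Fix $y$, and let $v$ be generic for $f(\cdot,y)$ with $|v|\le\varepsilon/2$. If $b$ is good and near $y$, then $f(\cdot,y)-v$ differs from $f(\cdot,y_b)$ by less than $\rho'$. So $\deg(f(\cdot,y),\Omega_b,v)=k_b$. Since \eqref{eqn:local} applies at every solution of $f(x,y)=v$, we get $|S_{\varphi_b}(v)-1|\le d^n\nu\beta$. For the other good cells, $|S_{\varphi_b}(v)-1|\le2d^n$. Averaging with the weights $P_b(y)$ gives
\[
|S_\varphi(v)-R(u)|\le3d^n\nu\beta\le d^n\tau .
\]
By \eqref{eqn:flat}, \eqref{eqn:residual} and Condition~\ref{cond:data}(iii), Lemma~\ref{lem:key} applies with $\tau/4$ in place of $\tau$. Consequently
\begin{equation}\label{eqn:value}
|I[a]-R|\le nd^{n-1}\tau+d^n\tau\le N\tau\qquad\text{on }\B\times\W .
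\end{equation}

\emph{Step 5: sums of squares.}
Let $q=R-3N\tau$. Lemma~\ref{lem:ratio} and \eqref{eqn:residual} give \eqref{eqn:sdp1}. Lemma~\ref{lem:multiplier}, applied with $p=\pm\varphi$, $g=(h_j+\delta)/2$ and $\eta=\varepsilon/4$, turns \eqref{eqn:flat} into $\tau\pm\varphi\in\Sigma_D+(h_j+\delta)\Sigma_D$. For $\delta=0$ this is \eqref{eqn:sdp2}. Finally,
\[
I[a]-N\tau-q=2N\tau+(I[a]-R),
\]
so Lemma~\ref{lem:ratio} and \eqref{eqn:value} give \eqref{eqn:sdp3}. The polynomials $a$, $|f|^na$ and $I[a]$ have degree $O(ndD_0)$ in each variable. All these memberships therefore hold in degree $O(\sqrt\nu\,ndD_0)$, which is within \eqref{eqn:degree} by \eqref{eqn:D0}.

The polynomial $1-q$ equals $3N\tau$ plus the sum of $P_c(u)$ over the cells of $\B$ that are not good. It lies in $\Sigma_D$ by the theorem of Luk\'acs. With Theorem~\ref{thm:sound}, this proves the upper bound in \eqref{eqn:sandwich}. For the lower bound, $q\ge-3N\tau\ge-\alpha$ on $\B$. If $u\in\U_\rho$, all cells near $u$ are good, and so $q(u)\ge1-\nu\beta-3N\tau\ge1-\alpha$.
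\end{proof}

\begin{remark}{(Sharpness of the Rate)}
For fixed $\nu$, $d$ and $\alpha$, the degree needed for \eqref{eqn:sandwich} is determined up to the logarithm. Take $n=2$, $f=x/2$, $h=(x_1^2-1,\,x_2^2-1,\,u_1)$ and $\varepsilon\le1/4$. Any polynomial satisfying \eqref{eqn:sandwich} is bounded by $1$ and drops by at least $1/2$ between $u_1=-\varepsilon$ and $u_1=0$. Bernstein's inequality \cite{DL} states that $|p'(t)|\le k\max_{[-1,1]}|p|/\sqrt{1-t^2}$ for $p$ of degree $k$. The degree is therefore at least $1/(3\varepsilon)$.
\end{remark}

\subsection{Model Errors and Non-polynomial Constraints}\label{sec:errors}
The certificate can also guarantee a prescribed margin $\delta$. Let $\delta,\varepsilon>0$ with $\delta+\varepsilon\le1$, and let $K=\lceil32L/\varepsilon\rceil$. Define $\Q_D^{\delta,\varepsilon}$ by \eqref{eqn:sdp} with $h_j+\delta$ in place of $h_j$, with $K^nN$ in place of $N$, and with the additional constraints
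\begin{equation}\label{eqn:extra}
\tau\pm\partial_i\varphi\in\Sigma_D+\big((\delta+\varepsilon/4)^2-|f|^2\big)\Sigma_D,\qquad i=1,\dots,n .
\end{equation}

\begin{theorem}{(Robust Feasibility under Model Errors)}\label{thm:errors}
If $q\in\Q_D^{\delta,\varepsilon}$, $u\in\B$ and $q(u)>0$, then $u\in\U_\delta$. Conversely, if $0<\alpha\le1/2$ and $D\ge C(\nu d)^4\varepsilon^{-2}\log(\nu d/(\varepsilon\alpha))$, then some $q\in\Q_D^{\delta,\varepsilon}$ satisfies $q\ge\one_{\U_{\delta+\varepsilon}}-\alpha$ on $\B$.
\end{theorem}
\begin{proof}
Suppose that $q(u)>0$, but that for some $w$ and some continuous $e$ with $|e|\le\delta$, the equation $f=e$ has no solution with $h\le-\delta$. Fix this $u$ and $w$. Consider the union of the cells of $\X$, of side $2/K$, that meet $\{|f|\le\delta\}$. On this union $|f|\le\delta+\varepsilon/4$, so $|\partial_i\varphi|\le\tau$ by \eqref{eqn:extra}. There are at most $K^n$ cells. Hence $\varphi$ varies by at most $M\tau$ on each connected component $O$ of the union, where $M=2nK^{n-1}$.

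If $O$ contains a point with $\max_jh_j\ge-\delta$, then $|\varphi|\le(M+1)\tau$ on $O$. Otherwise $O\subset\inte\X$, the map $f-e$ has no zero in $O$, and $|f|>\delta$ on $\partial O$. Then $\deg(f,\inte O,v)=0$ for small $v$. So we may subtract a constant from $\varphi$ on $O$ without changing $S_\varphi(v)$, and thereby arrange $|\varphi|\le M\tau$ there.

For small generic $v$, all solutions of $f=v$ lie in these components. Thus $|S_\varphi(v)|\le d^n(M+1)\tau$. Lemma~\ref{lem:key} gives $I[a]\le(N+d^nM)\tau\le K^nN\tau$, which contradicts $q(u)>0$.

For the converse, run the construction in Theorem~\ref{thm:complete} with this $\delta$ and with $K^nN$ in place of $N$. The estimate \eqref{eqn:D0} is unchanged. To obtain \eqref{eqn:extra}, use \eqref{eqn:flat} and Lemma~\ref{lem:multiplier} with $p=\pm\partial_i\varphi$, $g=(\delta+\varepsilon/4)^2-|f|^2$, $A=D_0^2$ and $\eta=3\varepsilon^2/16$.
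\end{proof}

\begin{remark}{(Continuous Constraints)}
Let $\tilde f,\tilde h$ be continuous, with sets $\tilde\U_\varepsilon$ defined by \eqref{eqn:margin}. Suppose that the polynomials $f,h$ satisfy $|f-\tilde f|\le\delta$ and $|h_j-\tilde h_j|\le\delta$. Absorbing $f-\tilde f$ into $e$ shows that
\[
\tilde\U_{2\delta+\varepsilon}\subseteq\U_{\delta+\varepsilon},\qquad\U_\delta\subseteq\tilde\U_0 .
\]
After normalization and polynomial approximation, Theorem~\ref{thm:errors} therefore certifies every stably feasible point of a continuous square system on boxes.
\end{remark}

\section{Applications in Robust Optimization}\label{sec:apps}
Rigorous methods for \eqref{eqn:problem} usually rely on a distinguished branch of solutions. The restrictions in \cite{LTS,LTMR} are built around a nominal solution. The degree test in \cite{DKLR} uses a fixed polytope that contains a unique nominal solution. The global method in \cite{SB} and the sum-of-squares feasibility test in \cite{ALSV} assume that the equations determine $x$ uniquely, and \cite{KGM} approximates the implicit function. The results below need no branch.

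\subsection{Convex Restrictions}
The set $\{q>0\}$ need not be convex. It is convex when $q$ is concave, and requiring concavity excludes no compact convex subset of $\U_+$.

\begin{corollary}{(Convex Restriction Containing a Given Set)}
Let $\mathcal C\subseteq\U_+$ be nonempty, compact and convex. For some $D$ there is a $q\in\Q_D$ such that $-\nabla^2q$ is a sum-of-squares matrix and $q\ge1$ on $\mathcal C$. For any such $q$, the set $\{u\in\B\mid q(u)>0\}$ is convex, contains $\mathcal C$, and is contained in $\U$.
\end{corollary}
\begin{proof}
Some $\U_\varepsilon$ contains a neighborhood $\mathcal N$ of $\mathcal C$ that is open in $\B$. By separation and compactness, there are finitely many affine functions $\ell_k$ with $|\ell_k|<1$ on $\mathcal C$ and $\max_k|\ell_k|>1$ on $\B\setminus\mathcal N$. Let $q=3-4\sum_k\ell_k^{2t}$, with the integer $t$ so large that $q\ge1$ on $\mathcal C$. Then $-\nabla^2q$ is a sum-of-squares matrix, $q\le3$ everywhere, and $q\le-1$ on $\B\setminus\mathcal N$.

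Take $q_0$ from Theorem~\ref{thm:complete} with $\alpha=1/8$. Then $4q_0-q\ge1/2$ on $\B$, so $4q_0-q\in\Sigma_D$ for large $D$ by Schm\"udgen's theorem. Adding this polynomial to \eqref{eqn:sdp3} for $4q_0$ shows that $q\in\Q_D$. The last assertion follows from concavity and Theorem~\ref{thm:sound}.
\end{proof}

If $\mathcal C$ is the convex hull of given operating points, it suffices to impose $q\ge1$ at those points. The restriction is then found by one semidefinite program of sufficiently high degree.

\subsection{Global Optimization}
Let $f_0$ be a polynomial of degree at most $d$, scaled so that $|f_0|\le1/4$ on $\B$. It need not be convex. Write
\[
p^*(\varepsilon)=\inf\{f_0(u)\mid u\in\U_\varepsilon\},
\]
so that $p^*(0)$ is the global optimal value of \eqref{eqn:problem}. Algorithm~\ref{alg:global} treats the objective as one more inequality.

\begin{algorithm}[!htbp]
\begin{algorithmic}
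\STATE \textit{Input}: accuracy $0<\varepsilon\le1/8$ and degree $D$
\FOR{$\lambda=-\frac14,\ -\frac14+\varepsilon,\ -\frac14+2\varepsilon,\ \dots$, while $\lambda\le\frac12$}
\STATE form $\Q_D$ for the inequalities $h\le0$ and $f_0-\lambda\le0$
\IF{some $q\in\Q_D$ has mean value $1$ over $\B$}
\STATE for $i=1,\dots,m$, fix $u_i\in[-1,1]$ to maximize the mean of $q$ over $u_{i+1},\dots,u_m$
\STATE \textbf{return} $u$
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Global Semidefinite Restriction}\label{alg:global}
\end{algorithm}

\begin{corollary}{(Global Optimality up to a Margin)}\label{cor:global}
Every point returned by Algorithm~\ref{alg:global} lies in $\U$. If $\U_\varepsilon\ne\emptyset$ and $D\ge C(\nu d)^5\varepsilon^{-1}\log(\nu d/\varepsilon)$, then the algorithm returns a point $u$, and
\[
p^*(0)\le f_0(u)\le p^*(\varepsilon)+2\varepsilon .
\]
\end{corollary}
\begin{proof}
Fixing a coordinate never decreases the mean, so the returned point has $q(u)\ge1$. By Theorem~\ref{thm:sound}, $u\in\U$ and $f_0(u)\le\lambda$.

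One value of $\lambda$ in the list lies in $(p^*(\varepsilon)+\varepsilon,\ p^*(\varepsilon)+2\varepsilon]$. For this value, the enlarged system has a point with margin $\varepsilon$. By \eqref{eqn:shift}, its points with margin $\varepsilon/2$ include a box that fills a fraction at least $(\varepsilon/4L)^m$ of $\B$. Apply Theorem~\ref{thm:complete} with $\varepsilon/2$ and $\alpha=\frac12(\varepsilon/4L)^m$. The resulting $q$ has positive mean, and it can be rescaled because $\Q_D$ is a cone. The algorithm therefore stops at this $\lambda$ or earlier.
\end{proof}

Thus the costs converge to the global optimum as $\varepsilon\to0$, provided that the optimum is approached by stably feasible points. By Remark~\ref{rem:stable}, it suffices that there are points of cost arbitrarily close to $p^*(0)$ having one regular solution with $h<0$ for each $w$.

For problems with a prescribed model error, this proviso holds for almost every error level. Let $0<\delta\le1/4$, and run the algorithm with $\Q_D^{\delta,\varepsilon/2}$ and the inequality $f_0-\lambda-\delta\le0$. If $\U_{\delta+\varepsilon}\neq\emptyset$ and $D$ is large, the same proof with Theorem~\ref{thm:errors} gives $u\in\U_\delta$ and
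\[
p^*(\delta)\le f_0(u)\le p^*(\delta+\varepsilon)+2\varepsilon .
\]
The function $p^*$ is monotone. Hence the costs converge to $p^*(\delta)$ for all but countably many such $\delta$ with $\U_\delta\ne\emptyset$.

\subsection{Recourse and Multi-stage Problems}
In many applications, some decisions are taken after part of the uncertainty has been observed. Split $u$ into blocks $y_1,\dots,y_k$, each of which is either a decision or an uncertain variable. Consider the statement
\begin{equation}\label{eqn:prefix}
\mathsf Q_1y_1\ \cdots\ \mathsf Q_ky_k:\quad u\in\U,\qquad\mathsf Q_i\in\{\exists,\forall\},
\end{equation}
where each block ranges over its box. We impose the following semidefinite conditions on polynomials $q_i(y_1,\dots,y_i)$:
\begin{equation}\label{eqn:multi}
q_k\in\Q_D,\qquad q_0=1,\qquad
\begin{cases}
q_{i-1}=\text{mean of }q_i\text{ over }y_i&\text{if }\mathsf Q_i=\exists,\\
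q_i-q_{i-1}\in\Sigma_D&\text{if }\mathsf Q_i=\forall.
\end{cases}
\end{equation}

\begin{corollary}{(Arbitrary Order of Decisions and Uncertainty)}
If \eqref{eqn:multi} is feasible, then \eqref{eqn:prefix} holds. If \eqref{eqn:prefix} holds with $\U_\varepsilon$ in place of $\U$ for some $0<\varepsilon\le1$, then \eqref{eqn:multi} is feasible for large $D$.
\end{corollary}
\begin{proof}
Let $\mathcal T_i(\rho)$ be the set of $(y_1,\dots,y_i)$ for which the rest of the statement holds with $\U_\rho$ in place of $\U$. By Theorem~\ref{thm:sound} and downward induction, $q_i$ is positive only on $\mathcal T_i(0)$. This proves the first assertion.

For the second, put $\varepsilon_i=\varepsilon-i\varepsilon/(2k)$ and $c=(\varepsilon/4kL)^m$, and choose $0<\alpha<c^k/(k+1)$. We construct polynomials with
\[
q_i\ge c^{k-i}\,\one_{\mathcal T_i(\varepsilon_i)}-(k-i+1)\alpha .
\]
Theorem~\ref{thm:complete} supplies $q_k$. Suppose that $\mathsf Q_i=\exists$. By \eqref{eqn:shift}, each point of $\mathcal T_{i-1}(\varepsilon_{i-1})$ is continued into $\mathcal T_i(\varepsilon_i)$ by a fraction at least $c$ of the values of $y_i$. So the mean of $q_i$ has the required bound. Suppose that $\mathsf Q_i=\forall$. Choose a polynomial $q_{i-1}$ that lies strictly below the continuous function $\min_{y_i}q_i$ and within $\alpha$ of it. Then $q_i-q_{i-1}\in\Sigma_D$ for large $D$ by Schm\"udgen's theorem. At the end $q_0>0$, and we divide all the polynomials by $q_0$.
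\end{proof}

\section{Concluding remarks}\label{sec:end}
For square polynomial systems on boxes, every stably feasible decision has a semidefinite certificate, whose degree is nearly linear in the inverse margin. The conservatism of convex restriction therefore comes from the use of a self-mapping set and from the demand for small programs. Convexity of the certificate costs only an arbitrarily small margin.

We do not prove that the points of $\U\setminus\U_+$ can be certified. Also, the programs are exponential in the number of variables, so they do not replace the restriction of \cite{LTS} on large networks. Maximizing a quadratic function over $\W$ is a special case, so no polynomial-time method has the same guarantee for inverse polynomial margins unless $\mathrm P=\mathrm{NP}$. It remains open which sparse systems admit small certificates of the form \eqref{eqn:cert}.

\appendix
\section{Polynomial Constructions}

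\subsection{Needles, Steps and Partitions of Unity}
Part (a) of the next lemma is the needle polynomial of Kro\'o and Swetits \cite{KS}.

\begin{lemma}\label{lem:needle}
Let $0<\mu\le1$ and $0<\beta\le1/2$. There are univariate polynomials of degree at most $D_0=O(\mu^{-1}\log(1/(\mu\beta)))$ with the following properties.
\begin{enumerate}[(a)]
\item $\chi$ is even, $\chi(0)=1$, $0\le\chi\le1$ on $[-4,4]$, and $\chi(t)\le\beta$ for $\mu\le|t|\le4$.
\item $H$ is nondecreasing on $[-4,4]$ with values in $[0,1]$. It is at most $\beta/2$ on $[-4,-\mu]$ and at least $1-\beta/2$ on $[\mu,4]$.
\item Suppose that $K=2/\mu$ is an integer, and let $t_j=-1+j\mu$. Then $P_1,\dots,P_K$ are nonnegative on $[-1,1]$ and sum to one. For $t\in[-1,1]$, the sum of $P_j(t)$ over the intervals $[t_{j-1},t_j]$ at distance more than $\mu$ from $t$ is at most $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let
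\[
\chi(t)=\left(\frac{T_k(1+(\mu^2-t^2)/16)}{T_k(1+\mu^2/16)}\right)^2,\qquad H(t)=\frac{\int_{-4}^t\chi}{\int_{-4}^4\chi}.
\]
Then $\chi(0)=1$ and $0\le\chi\le1$ on $[-4,4]$. Since $T_k(1+\mu^2/16)\ge\frac12(1+\mu/4)^k$, we have $\chi\le4(1+\mu/4)^{-2k}$ for $\mu\le|t|\le4$. Markov's inequality gives $|\chi'|\le4k^2$, so $\int_{-4}^4\chi\ge1/(4k^2)$. Both $H(-\mu)$ and $1-H(\mu)$ are therefore at most $64k^2(1+\mu/4)^{-2k}$. The choice $k=\lceil C\mu^{-1}\log(1/(\mu\beta))\rceil$ proves (a) and (b).

For (c), put $H_0=1$, $H_K=0$ and $H_j(t)=H(t-t_j)$ for $0<j<K$. Let $P_j=H_{j-1}-H_j$. The sums over the distant intervals to the left and to the right of $t$ telescope, and each is at most $\beta/2$.
\end{proof}

\subsection{Positivity on a Cube}
The next proof uses the Jackson kernel, as in the work of Laurent and Slot \cite{LS}.

\begin{lemma}\label{lem:ratio}
If $p$ has degree at most $k\ge1$ in each variable and $|p|\le1/2$ on $[-1,1]^\nu$, then $1+p\in\Sigma_D$ with $D=O(k\sqrt\nu)$.
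\end{lemma}
\begin{proof}
The Jackson kernel $\mathcal K$ of degree at most $R$ is an even, nonnegative trigonometric polynomial with $\int_{-\pi}^\pi\mathcal K=1$ and $\int_{-\pi}^\pi\theta^2\mathcal K(\theta)\,d\theta\le C/R^2$ \cite{DL}. Substitute $z_i=\cos\theta_i$, and let $T$ denote convolution with $\mathcal K$ in every angle. It acts on the space of polynomials of degree at most $k$ in each variable, which we equip with the maximum norm.

By Bernstein's inequality, the second derivative in an angle has norm at most $k^2$ on this space. Since $\mathcal K$ is even, convolution in one angle is a contraction within $Ck^2/R^2$ of the identity. Hence $\|T-\mathrm{Id}\|\le C\nu k^2/R^2\le1/2$ for some $R=O(k\sqrt\nu)$. It follows that $\|T^{-1}\|\le2$ and $1+T^{-1}p\ge0$ on the cube.

Now $1+p=T(1+T^{-1}p)$ is a nonnegative mixture over $\psi$ of the products
\[
\prod_{i=1}^\nu\big(\mathcal K(\theta_i-\psi_i)+\mathcal K(\theta_i+\psi_i)\big).
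\]
The mixture can be taken finite by Carath\'eodory's theorem. Each factor is a polynomial in $z_i$ of degree at most $R$ that is nonnegative on $[-1,1]$. By the theorem of Luk\'acs, $1+p\in\Sigma_{R+1}$.
\end{proof}

\subsection{Positivity under an Inequality}
Polynomial step functions are used as multipliers in effective versions of Putinar's theorem, for example in \cite{BM}. The form below has only logarithmic dependence on $\tau$.

\begin{lemma}\label{lem:multiplier}
Let $0<\tau,\eta\le1\le A$. Let $p$ and $g$ have degree at most $k$ and $d$, respectively, in each variable. Suppose that $|g|\le1$ and $|p|\le A$ on $[-1,1]^\nu$, and that $|p|\le\tau/4$ at the points of the cube where $g\ge-\eta$. Then $\tau+p\in\Sigma_D+g\Sigma_D$ with
\[
D=O\Big(\sqrt\nu\,\Big(k+\frac d\eta\log\frac{2A}{\eta\tau}\Big)\Big).
\]
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{lem:needle} with $\mu=\eta/2$ and $\beta=\tau/(4A)$, and let $\vartheta(t)=H(-t-\eta/2)^2$. On $[-1,2]$ we have $0\le\vartheta\le1$. Moreover, $\vartheta\ge1-\beta$ on $[-1,-\eta]$ and $\vartheta\le\beta$ on $[0,2]$. Write
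\[
\tau+p=\Big[\frac\tau2+p\,(1-\vartheta(g))\Big]+(2A+p)\,\vartheta(g)+\Big[\frac\tau2-2A\,\vartheta(g)\Big].
\]
Since $|p\,(1-\vartheta(g))|\le\tau/4$ on the whole cube, the first term lies in $\Sigma_D$ by Lemma~\ref{lem:ratio}. The same lemma applies to $2A+p$, and $\vartheta(g)$ is a square, so the second term also lies in $\Sigma_D$.

The polynomial $\tau/2-2A\vartheta(t)$ is nonnegative on $[0,2]$. By the theorem of Luk\'acs, the third term equals $\sigma(g)+g\,(2-g)\,\sigma'(g)$ with sums of squares $\sigma,\sigma'$. Lemma~\ref{lem:ratio} applies to $2-g$, so this term lies in $\Sigma_D+g\Sigma_D$.
\end{proof}

\end{document}
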